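# Slack-free Best Feasible Prompt Identification via Pure-exploration Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting the best prompt that meets a constraint, with $B$ evaluations of $K$ candidates, can be modeled as best feasible arm identification in a $d$-dimensional linear bandit. The error bound of Li et al. (2026) for this problem deteriorates as the optimal prompt approaches the constraint boundary, and it is vacuous on the boundary. We remove this slack from the required budget. Given a target error $\delta$ and the noise level $\sigma$, our algorithm succeeds with
$$O\big(\sigma^2\rho\ln(K/\delta)+d\ln K\big)$$
evaluations. Here $\rho$ is the cost of ruling out the competitors under the best design for the instance. It does not involve the slack, and the algorithm need not know it. Beyond this budget, the error decays exponentially at a rate whose order improves on that of Li et al. by at least $\log K$. A variant replaces $\ln K$ by $d$. Lower bounds show that the resulting statistical cost is minimax optimal up to universal constants.

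## 1 Introduction

Prompts for large language models are usually judged on several criteria. A summarization prompt, for instance, may have to be as accurate as possible while respecting a length requirement. Each evaluation costs a model call, so the selection must be made within a limited budget.

Li et al. (2026) cast this task as a pure-exploration bandit problem. For linear rewards, they prove that their algorithm GENSEC errs with probability at most
$$
48\lceil\log_2K\rceil\exp\left(-\frac{1}{24\sigma^2dH}\left\lfloor\frac{B}{\lceil\log_2K\rceil}\right\rfloor\right),\tag{1}
$$
where $H$ is the inverse square of the smallest constrained gap. Every constrained gap is truncated at the *slack* $s$, the margin by which the optimal prompt satisfies the constraint. Hence (1) says nothing until $B$ is of order $\sigma^2d\log K/s^2$, however poor the competitors are. When the objectives conflict, a small slack is to be expected.

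A fixed-budget learner, however, has to name the optimal prompt without having to certify its feasibility. This raises a question: *is it enough to pay for ruling out the competitors?* We show that it is, through three contributions.

- First, we give an algorithm, SOFTEC, whose required budget depends on a slack-free design complexity $\rho$, with no logarithmic factor other than $\ln(K/\delta)$. It uses $O(\log K)$ rounds, and its guarantee implies (1) up to universal constants.
- Second, we give a variant whose guarantee does not depend on $K$.
- Third, we prove matching lower bounds. They also show that a term of order $s^2/d$ must remain in the eventual rate of decay.

The algorithm needs one tuning input that GENSEC does not. Our constants are large, so the improvement is in order of magnitude and not in numerical value.

## 2 Related Works

**Constrained identification with a fixed budget.** Faizal and Nair (2022) introduced slack-truncated gaps for independent arms, and Li et al. (2026) carried them to linear rewards. Bian and Tan (2025) determine the optimal asymptotic decay of the *posterior* error. Up to a factor of two and the noise scale, our $\rho$ is the reciprocal of their exponent after the term for the optimal arm is deleted. *All of these guarantees degenerate as $s\to0$.*

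**Fixed-confidence identification.** Without constraints, the oracle design complexity goes back to Soare et al. (2014). Fiez et al. (2019) attain it up to logarithmic factors, including one in the smallest gap. Katz-Samuels et al. (2020) replace their union bound by a Gaussian width, and Maiti et al. (2026) study minimax rates for $\varepsilon$-best arms.

With constraints, the closest work is Camilleri et al. (2022), whose algorithm returns an $\varepsilon$-optimal, $\varepsilon$-feasible arm. Relaxing the constraint in this way already permits zero slack, and we borrow that idea. Their bound charges every arm for both a feasibility test and a reward comparison, and it carries a factor $\mathrm{polylog}(1/\varepsilon)$. *Ours charges each competitor only for the cheaper test and has no such factor.*

**From fixed confidence to fixed budget.** Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones with logarithmic overhead. On independent Gaussian arms, exact identification with fixed confidence needs $\Omega(\sigma^2s^{-2}\ln(1/\delta))$ samples, by the change of measure of Kaufmann et al. (2016). *Our budget can be smaller than this by an unbounded factor.*

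## 3 Prompt Selection as a Constrained Linear Bandit

Let $\mathcal X$ be a set of $K\ge2$ prompts, or arms, whose known features $\phi(x)$ span $\mathbb R^d$. Pulling $x$ reveals $\mu_j(x)=\phi(x)^\top\theta^{(j)}$ for $j=1,2$, each with independent, centered, $\sigma$-sub-Gaussian noise. An arm is feasible if $\mu_2(x)\ge\tau$. We assume that a unique feasible arm $x^\star$ maximizes $\mu_1$. After at most $B$ pulls, the learner outputs $\hat x$.

**Gaps.** The slack is $s=\mu_2(x^\star)-\tau\ge0$. For a competitor $x\ne x^\star$, define
$$
v(x)=(\tau-\mu_2(x))_+,\quad g(x)=\mu_1(x^\star)-\mu_1(x),\quad \gamma(x)=\max\{v(x),g(x)\}>0,\quad \Delta(x)=\min\{\gamma(x),s\}.
$$
Write $\gamma_{(i)}$ and $\Delta_{(i)}$ for the $i$-th smallest values, and let $k=\min\{d,K-1\}$. Set
$$
H=\Delta_{(1)}^{-2},\qquad H_2=\max_{i\le k}\,i\,\Delta_{(i)}^{-2},\qquad \widetilde H=\min\{dH,\;H_2\ln(ed)\}.
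$$
These three quantities are infinite when $s=0$.

**Slack-free complexity.** A *design* is a distribution $w$ on $\mathcal X$ for which $\Sigma_w=\sum_xw(x)\phi(x)\phi(x)^\top$ is invertible. Put $\|y\|_w^2=y^\top\Sigma_w^{-1}y$ and
$$
\rho=\inf_w\max_{x\ne x^\star}\min\left\{\frac{\|\phi(x)\|_w^2}{v(x)^2},\ \frac{\|\phi(x^\star)-\phi(x)\|_w^2}{g(x)_+^2}\right\},
$$
where a ratio with zero denominator is $+\infty$. Lemma 1 shows that
$$
\rho\le12\sum_{i\le k}\gamma_{(i)}^{-2}\le12\widetilde H.\tag{2}
$$

## 4 Best Feasible Prompt Identification

### 4.1 General Framework

Like UCB-E (Audibert et al., 2010), our algorithm has a complexity parameter, denoted $\bar\rho$. Corollary 1 chooses it without knowledge of the gaps. The parameter determines the tolerance
$$t=\frac1{1600\sqrt{\bar\rho}}.$$
A round takes a distribution $p$ on the arms and a number of pulls $n$. It *flags* some arms, which lowers their later weight without discarding them.

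*(i) Budget allocation.* Among designs with all entries at least $1/(2K)$, choose $w$ to minimize the convex function
$$
\mathbb E_{b\sim p}\ln\|\phi(b)\|_w^2+\mathbb E_{a,b\sim p}\ln\|\phi(a)-\phi(b)\|_w^2.\tag{3}
$$
Here $a$ and $b$ are independent, and terms with a zero vector are omitted. Write $D(a,b)=\|\phi(a)-\phi(b)\|_w$.

*(ii) Arm pulling and estimation.* Round $w$ to $n$ pulls as in Lemma 2. Compute least-squares estimates $\hat\mu_1,\hat\mu_2$ from these pulls alone.

*(iii) Tolerant tests.* Let $U=\{b:\hat\mu_2(b)<\tau-t\|\phi(b)\|_w\}$. Write $a\succ b$, read "$a$ beats $b$", if $\hat\mu_1(a)-\hat\mu_1(b)>tD(a,b)$.

*(iv) Flagging.* Let $\operatorname{rad}(b)$ be the least $u$ with $p\{a:D(a,b)\le u\}>1/2$. Let $u_0$ be the least $u$ with $p\{a:\operatorname{rad}(a)\le u\}\ge0.2$. Call $a$ *central* if $\operatorname{rad}(a)\le u_0$.

If $p(U)\ge0.02$, flag $F=U$. Otherwise flag $F=F'\cup F''$, where
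$$
F'=\big\{b:\ p\{a:a\succ b\}\ge0.025\big\},\qquad F''=\big\{a\text{ central}:\ p\{b:a\succ b\}<0.25\big\}.
$$
Arms in $F'$ lose too often. Arms in $F''$ are measured so precisely that they would win more often if they were optimal.

> **Procedure SHORTLIST$(A)$**
> 1. If $|A|\le200$, return $A$. Otherwise set $h=\lceil\ln|A|\rceil$, $R=160h$ and $L_0\equiv0$.
> 2. For $r=1,\dots,R$:
>    - Let $p_r$ minimize $\Psi_{r-1}(p)=\sum_xp(x)\big(L_{r-1}(x)+\ln p(x)\big)$ over distributions on $A$ with all entries at most $1/200$.
>    - Run (i)–(iv) with $p_r$ and $n=\lfloor B/(3R)\rfloor$ to obtain $F_r$. Set $L_r=L_{r-1}+\mathbf 1_{F_r}$.
> 3. Return 200 arms of $A$ with the smallest $L_R$.

> **Algorithm 1: SOFT Elimination under Constraints (SOFTEC)**
> 1. Compute SHORTLIST$(\mathcal X)$.
> 2. Add the arm returned by the halving procedure of Appendix A.3. The resulting arms are the *finalists*.
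> 3. Run (i)–(iii) with $p$ uniform on the finalists and $n=\lfloor B/3\rfloor$.
> 4. Output the finalist outside $U$ with the largest $\hat\mu_1$, or any finalist if all lie in $U$.

Each of the first three lines uses at most $B/3$ pulls.

### 4.2 Theoretical Analysis with Linear Reward Functions

Below, $c$, $c'$ and $C$ are positive universal constants.

**Theorem 1 (Informal version of Theorem 4).** *If $B\ge Cd\ln K$, then on every instance with $\rho<\bar\rho$, including those with zero slack, SOFTEC satisfies*
$$
\mathbb P(\hat x\ne x^\star)\le K\exp\left(-\frac{cB}{\sigma^2}\Big(\frac1{\bar\rho}+\frac1{\widetilde H}\Big)\right).
$$

**Corollary 1.** *Let $B\ge Cd\ln K$ and $\delta\in(0,1)$, and set $\bar\rho=cB/(\sigma^2\ln(K/\delta))$.*

*(a) If $B>\sigma^2\rho\ln(K/\delta)/c$, then $\mathbb P(\hat x\ne x^\star)\le\delta\exp\big(-cB/(\sigma^2\widetilde H)\big)$.*

*(b) With $\delta=1/2$, every instance satisfies $\mathbb P(\hat x\ne x^\star)\le2K\exp\big(-cB/(12\sigma^2\widetilde H)\big)$.*

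Part (b) replaces $dH\log K$ in (1) by $\min\{dH,H_2\ln(ed)\}$. A probability is at most its $\lceil\log_2K\rceil$-th root, so (b) also implies (1) up to universal constants.

Part (a) is the main improvement. For example, take $K$ independent arms with $\gamma_{(i)}=i\varepsilon$ and $s\le\varepsilon$. To guarantee error $\delta$, (1) needs a budget of order at least $\sigma^2s^{-2}K\ln K\ln(1/\delta)$. Part (a) needs $O(\sigma^2\varepsilon^{-2}\ln(K/\delta)+K\ln K)$, for every $s\ge0$.

Faizal and Nair (2022) show that, with two arms, the slack limits the asymptotic rate of every consistent algorithm. This agrees with Corollary 1, where the slack still enters the rate through $\widetilde H$.

**Theorem 2 (No dependence on $K$).** *If $B\ge Cd^2$, a variant of SOFTEC satisfies $\mathbb P(\hat x\ne x^\star)\le\exp\big(d-cB/(\sigma^2\bar\rho)\big)$ on every instance with $\rho<\bar\rho$.*

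**Theorem 3 (Lower bounds).** *Let $d\ge2$, $K\ge2d$, $\tau=0$ and $\kappa=\min\{d,\ln K\}$, and let the noise be $\mathcal N(0,\sigma^2)$. Suppose that, on every set of $K$ arms in $\mathbb R^d$, an algorithm with budget $B$ errs with probability at most $1/2$ whenever $\rho<\bar\rho$.*

*(a) If $\kappa\ge28$, then $B\ge c'\sigma^2\bar\rho\,\kappa$.*

*(b) There are instances with arbitrarily small $\rho$ on which it errs with probability at least $\frac14\exp\big(-3B/(\sigma^2\bar\rho)\big)$.*

*(c) For every $T\ge1$, there is an instance with $\rho<\bar\rho$, $s\ge T$ and $\gamma_{(1)}\ge Ts$ on which it errs with probability at least $\frac14\exp\big(-8Bs^2/(\sigma^2d)\big)$.*

The instances in (c) have $\widetilde H=d/s^2$. Thus (b) and (c) match the two terms in the exponent of Theorem 1. Moreover, in the setting of Theorem 3 and for $\delta\le1/8$, the least budget that guarantees error $\delta$ whenever $\rho<\bar\rho$ is
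$$
\Theta\Big(\sigma^2\bar\rho\,\big(\min\{d,\ln K\}+\ln(1/\delta)\big)\Big),
$$
up to an additive rounding cost of $O(d\kappa)$.

**Proof sketch of Theorem 1.** **Step 1:** the design (3) measures most directions almost as well as the unknown oracle design (Lemma 3). **Step 2:** every round flags a constant share of the weight, yet rarely flags $x^\star$, whatever its slack (Lemma 4). **Step 3:** an arm left off the shortlist must have been flagged in a constant share of the rounds, which is exponentially unlikely for $x^\star$ (Lemma 5). **Step 4:** halving supplies the rate $1/\widetilde H$, and the final round preserves the better of the two guarantees (Lemmas 6 and 7).

## 5 Conclusion

For a prescribed error probability, a learner can find the best feasible prompt by paying only for the exclusion of its competitors. The slack affects how quickly the error decreases afterwards. Our lower bounds are worst-case over arm sets, the variant in Theorem 2 is not claimed to be computationally efficient, and we report no experiments. Obtaining practical constants and treating nonlinear rewards remain open.

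# Appendix

## A Best feasible prompt identification

### A.1 Settings and notations

By the theorem of Kiefer and Wolfowitz (1960), there is a design $w_G$ with $\|\phi(x)\|_{w_G}^2\le d$ for all $x$. We also use the fact that $y^\top M^{-1}y\le1/a$ whenever $M$ is positive definite, $a>0$ and $M\succeq ayy^\top$. All probability bounds for a single round hold conditionally on the earlier rounds.

### A.2 Slack-free complexity

When $\rho<\bar\rho$, we fix a design $w^\star$ and a partition of the competitors into sets $\mathcal V$ and $\mathcal S$ such that
$$
\|\phi(b)\|_{w^\star}<\sqrt{\bar\rho}\,v(b)\quad(b\in\mathcal V),\qquad
\|\phi(x^\star)-\phi(b)\|_{w^\star}<\sqrt{\bar\rho}\,g(b)\quad(b\in\mathcal S).\tag{4}
$$
These objects appear only in the analysis.

**Lemma 1.** *Inequality (2) holds.*

*Proof.* Put mass $\gamma_{(1)}^{-2}$ on $x^\star$, and for $i\le k$ put mass $\gamma_{(i)}^{-2}$ on the competitor with the $i$-th smallest gap. If $K-1>d$, add the measure $d\gamma_{(d)}^{-2}w_G$. The total mass is at most $3\sum_{i\le k}\gamma_{(i)}^{-2}$, and the second-moment matrix $M$ is invertible.

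Every competitor satisfies $\phi(x)^\top M^{-1}\phi(x)\le\gamma(x)^2$, and $\phi(x^\star)^\top M^{-1}\phi(x^\star)\le\gamma_{(1)}^2$. So both numerators in the definition of $\rho$, computed with $M$, are at most $4\gamma(x)^2$. One of the denominators equals $\gamma(x)^2$. Normalizing the measure gives the first inequality. The second follows by summing $\gamma_{(i)}^{-2}\le\min\{H,H_2/i\}$. ∎

### A.3 Algorithm design

**Rounding and estimation.** The next lemma is a standard use of the lower barrier of Batson et al. (2012); see also Allen-Zhu et al. (2017).

**Lemma 2.** *For every design $w$ and $n\ge12d$, one can choose $n$ pulls whose Gram matrix satisfies $V\succeq(n/4)\Sigma_w$. For all $y\in\mathbb R^d$, $u>0$ and $j\in\{1,2\}$, least squares then gives*
$$
\mathbb P\big(y^\top(\hat\theta^{(j)}-\theta^{(j)})>u\|y\|_w\big)\le\exp\big(-nu^2/(8\sigma^2)\big).\tag{5}
$$

*Proof.* Let $z_x=\Sigma_w^{-1/2}\phi(x)$, so that $\mathbb E_{x\sim w}z_xz_x^\top=I$. We choose pulls $x_1,x_2,\dots$ so that
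$$M_i=\sum_{l\le i}z_{x_l}z_{x_l}^\top+(d-i/3)I$$
stays positive definite with $\operatorname{tr}M_i^{-1}\le1$. This holds for $i=0$.

Given $M_i$, let $N=M_i-I/3$. Since $M_i\succeq I$, we have $N\succeq\frac23M_i$. Hence $\operatorname{tr}N^{-1}\le3/2$, and
$$\operatorname{tr}N^{-1}-\operatorname{tr}M_i^{-1}=\tfrac13\operatorname{tr}(N^{-1}M_i^{-1})\le\tfrac13\operatorname{tr}N^{-2}.$$
Averaging the numerator and the denominator over $x\sim w$ shows that some $x$ satisfies
$$\frac{z_x^\top N^{-2}z_x}{1+z_x^\top N^{-1}z_x}\ge\tfrac25\operatorname{tr}N^{-2}.$$
By the Sherman–Morrison formula, choosing this $x$ gives $\operatorname{tr}M_{i+1}^{-1}\le\operatorname{tr}M_i^{-1}$.

Positivity of $M_n$ yields $V\succeq(n/3-d)\Sigma_w\succeq(n/4)\Sigma_w$. The error in (5) is therefore sub-Gaussian with variance proxy $\sigma^2y^\top V^{-1}y\le4\sigma^2\|y\|_w^2/n$. ∎

**Fair design.** Criterion (3) is proportional fairness (Kelly, 1997) applied to estimation precisions.

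**Lemma 3.** *Let $w$ minimize (3) and let $w'$ be any design. With $q(y)=\|y\|_w^2/\|y\|_{w'}^2$ and $q(0)=0$,*
$$
\mathbb E_{b\sim p}\,q(\phi(b))+\mathbb E_{a,b\sim p}\,q(\phi(a)-\phi(b))\le4.
$$

*Proof.* For $y\ne0$, the precision
$$P_y(w)=\|y\|_w^{-2}=\min\{z^\top\Sigma_wz:\ y^\top z=1\}$$
is concave in $w$. Criterion (3) equals $-\sum_y\pi(y)\ln P_y(w)$ for a measure $\pi$ of mass at most 2 on nonzero vectors.

Let $w''$ be the average of $w'$ and the uniform design. It is admissible in (3), and $P_y(w'')\ge P_y(w')/2$. Compare $w$ with $(1-\lambda)w+\lambda w''$. Optimality and concavity give
$$\sum_y\pi(y)\ln\Big(1-\lambda+\lambda\frac{P_y(w'')}{P_y(w)}\Big)\le0\qquad(0<\lambda<1).$$
Dividing by $\lambda$ and letting $\lambda\downarrow0$ yields $\sum_y\pi(y)P_y(w'')/P_y(w)\le2$. Since $q(y)\le2P_y(w'')/P_y(w)$, the claim follows. ∎

**Halving procedure.** This component combines Sequential Halving (Karnin et al., 2013), the first-round reduction to $O(d)$ arms of Yang and Tan (2022), and the ranking of Li et al. (2026).

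Let $Q=\lceil\log_2d\rceil+1$ and $A_0=\mathcal X$. In round $r=1,\dots,Q$, apply Lemma 2 to the average of $w_G$ and the uniform distribution on $A_{r-1}$, with
$$n_r=\big\lfloor(B/6)(Q^{-1}+2^{-r})\big\rfloor.$$
List the arms of $A_{r-1}$ with $\hat\mu_2>\tau$ in decreasing order of $\hat\mu_1$, followed by the others. Let $A_r$ consist of the first $l_r=2^{Q-r}$ arms, or all of them if there are fewer. Return the single arm of $A_Q$.

### A.4 Proof of Theorem 4

Throughout this subsection, $\rho<\bar\rho$ and $c_0=1/(2\cdot10^{10})$. For a round with $n\ge12d$ pulls, let $\xi=\exp(-nt^2/(8\sigma^2))$. Define the set of badly estimated competitors
$$
N=\big\{b\ne x^\star:\ \hat\mu_2(b)>\mu_2(b)+t\|\phi(b)\|_w\ \text{ or }\ \hat\mu_1(x^\star)-\hat\mu_1(b)<g(b)-tD(x^\star,b)\big\}.
$$
By (5),
$$\mathbb P(b\in N)\le2\xi,\qquad\mathbb P(x^\star\in U)\le\xi.\tag{6}$$
The second bound uses only $s\ge0$.

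**Lemma 4.** *Every round has $p(F)\ge0.02$. If $p(x^\star)\le1/200$, then $\mathbb P(x^\star\in F)\le501\xi$.*

*Proof.* The first claim is immediate when $p(U)\ge0.02$. Otherwise, let $m$ be the probability that $a\succ b$ for independent $a,b\sim p$. Unflagged central arms give $m\ge0.25(0.2-p(F))$. The definition of $F'$ gives $m\le p(F)+0.025$. Together these imply $p(F)\ge0.02$.

By (6) and Markov's inequality, with probability at least $1-501\xi$ we have $x^\star\notin U$ and $p(N)\le0.004$. We show that $x^\star\notin F$ on this event. This is clear if $p(U)\ge0.02$, so assume $p(U)<0.02$.

Apply Lemma 3 with $w'=w^\star$, and call $y$ *poor* if $\|y\|_w>200\|y\|_{w^\star}$. Define
$$W_1=\{b:\phi(b)\text{ is poor}\},\qquad W_2=\big\{b:\ p\{a:\phi(a)-\phi(b)\text{ is poor}\}>0.01\big\}.$$
Markov's inequality gives $p(W_1)\le0.0001$ and $p(W_2)\le0.01$.

**Part 1: $x^\star\notin F'$.** If $b\in\mathcal V\setminus(W_1\cup N)$, then (4) gives $t\|\phi(b)\|_w<v(b)/8$. Hence
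$$\hat\mu_2(b)\le\tau-v(b)+t\|\phi(b)\|_w<\tau-t\|\phi(b)\|_w,$$
so $b\in U$. It follows that
$$p(\mathcal V\cup N)\le p(U)+p(W_1)+p(N)<0.0241.\tag{7}$$
No arm of $\mathcal S\setminus N$ beats $x^\star$, since $g>0$ on $\mathcal S$. The arms that beat $x^\star$ therefore have mass below $0.025$.

**Part 2: $x^\star\notin F''$.** We may assume that $x^\star$ is central. Let
$$W_3=\big\{b\in\mathcal S:\ p\{a\in\mathcal S:g(a)\le g(b)\}\le0.51\big\},\qquad W_4=\{b:\operatorname{rad}(b)<u_0\}.$$
Considering a member of $W_3$ with the largest $g$ shows that $p(W_3)\le0.51$. Minimality of $u_0$ gives $p(W_4)<0.2$. By (7), the set $G=\mathcal S\setminus(N\cup W_2\cup W_3\cup W_4)$ satisfies
$$p(G)>1-0.0241-0.005-0.01-0.51-0.2>0.25,$$
where $0.005$ accounts for $x^\star$ itself. It remains to show that $x^\star$ beats every $b\in G$.

Fix $b\in G$. Consider the arms $a\in\mathcal S$ for which $g(a)\le g(b)$ and $\phi(a)-\phi(b)$ is not poor. They have mass above $1/2$. By (4) and the triangle inequality, each satisfies
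$$D(a,b)<200\sqrt{\bar\rho}\,\big(g(a)+g(b)\big)\le400\sqrt{\bar\rho}\,g(b).$$
Thus $\operatorname{rad}(b)<400\sqrt{\bar\rho}\,g(b)$.

Two balls of mass above $1/2$ intersect, an observation familiar from robust estimation (Hsu and Sabato, 2016). Since $\operatorname{rad}(x^\star)\le u_0\le\operatorname{rad}(b)$, we obtain
$$D(x^\star,b)\le\operatorname{rad}(x^\star)+\operatorname{rad}(b)<800\sqrt{\bar\rho}\,g(b)=\frac{g(b)}{2t}.$$
As $b\notin N$, this gives $\hat\mu_1(x^\star)-\hat\mu_1(b)\ge g(b)-tD(x^\star,b)>tD(x^\star,b)$. ∎

The next lemma uses the usual analysis of capped exponential weights (Warmuth and Kuzmin, 2008).

**Lemma 5.** *Let $x^\star\in A$, $h=\lceil\ln|A|\rceil$ and $B\ge5760dh$. Then SHORTLIST$(A)$ omits $x^\star$ with probability at most $\exp\big(13h-c_0B/(\sigma^2\bar\rho)\big)$.*

*Proof.* Assume $|A|>200$. Each $p_r$ has full support on $A$, because $u\ln u$ has derivative $-\infty$ at zero. First-order optimality gives
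$$\Psi_{r-1}(p)\ge\Psi_{r-1}(p_r)+\mathrm{KL}(p\|p_r)$$
for every admissible $p$. By Jensen's inequality and Lemma 4,
$$p(F_r)+\mathrm{KL}(p\|p_r)\ge-\ln\sum_xp_r(x)e^{-\mathbf 1_{F_r}(x)}\ge(1-e^{-1})\,p_r(F_r)\ge\tfrac1{80}.$$
Since $\Psi_r(p)=\Psi_{r-1}(p)+p(F_r)$, the minimum of $\Psi_r$ grows by at least $1/80$ per round. Therefore $\min\Psi_R\ge R/80-\ln|A|\ge h$.

Evaluating $\Psi_R$ at the uniform distribution on the returned arms shows that their average flag count exceeds $h$. So every omitted arm was flagged at least $h$ times. By Lemma 4 and a union bound over sets of $h$ rounds, this happens to $x^\star$ with probability at most
$$\binom{160h}{h}(501\xi)^h\le(160e\cdot501)^h\xi^h\le e^{13h}\xi^h.$$
Finally, $hn\ge B/960$ gives $\xi^h\le\exp(-c_0B/(\sigma^2\bar\rho))$. ∎

**Lemma 6.** *If $s>0$ and $B\ge72dQ$, the halving procedure misses $x^\star$ with probability at most $4K^2\exp\big(-c_0B/(\sigma^2\widetilde H)\big)$.*

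*Proof.* In round $r$, each active arm has $\|\phi(x)\|_w^2\le2\min\{d,|A_{r-1}|\}\le4l_r$.

If $x^\star$ is dropped, then $l_r\le K-1$ and some competitor with $\Delta(x)\ge\Delta_{(l_r)}$ precedes it. This cannot happen if both means of every active arm are estimated within $\Delta_{(l_r)}/3$. Indeed, $x^\star$ then appears feasible, while $x$ appears infeasible or worse than $x^\star$. By (5), round $r$ drops $x^\star$ with probability at most
$$4K\exp\big(-n_r\Delta_{(l_r)}^2/(288\sigma^2l_r)\big).$$

Since $l_r<4d\,2^{-r}\le2d$, we have $l_r\Delta_{(l_r)}^{-2}\le\min\{2H_2,\ 4d\,2^{-r}H\}$. Also $n_r\ge(B/12)\max\{Q^{-1},2^{-r}\}$ and $Q\le2\ln(ed)$. Hence $n_r\Delta_{(l_r)}^2/l_r\ge B/(48\widetilde H)$. Summing over the $Q\le K$ rounds completes the proof. ∎

**Lemma 7.** *Suppose $B\ge36d$ and $x^\star$ is among at most 201 finalists. The final round errs with probability at most $403\exp\big(-c_0B/(\sigma^2\bar\rho)\big)$. If $H\le\bar\rho$, this probability is also at most $804\exp\big(-c_0B/(\sigma^2H)\big)$.*

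*Proof.* Each finalist has $p$-mass at least $1/201$. By Lemma 3, every finalist $b$ and every design $w'$ satisfy
$$\|\phi(b)\|_w^2\le804\|\phi(b)\|_{w'}^2,\qquad D(x^\star,b)\le402\|\phi(x^\star)-\phi(b)\|_{w'}.\tag{8}$$

Take $w'=w^\star$. Then $t\|\phi(b)\|_w<v(b)/2$ for finalists in $\mathcal V$, and $tD(x^\star,b)<g(b)$ for finalists in $\mathcal S$. Suppose $x^\star\notin U$ and no finalist lies in $N$. The finalists in $\mathcal V$ then lie in $U$, and those in $\mathcal S$ have smaller $\hat\mu_1$ than $x^\star$. So the output is $x^\star$. The first bound follows from (6) and $n\ge B/6$.

Now let $H\le\bar\rho$. In (8), take $w'$ to be the average of the point mass at $b$ and the uniform design. This gives $\|\phi(b)\|_w\le41$, and hence $t\|\phi(b)\|_w<\Delta_{(1)}/3$. If all finalist means are estimated within $\Delta_{(1)}/3$, then $x^\star\notin U$, and every other finalist lies in $U$ or has smaller $\hat\mu_1$. Applying (5) with $u=\Delta_{(1)}/123$ to at most 804 one-sided events gives the second bound. ∎

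**Theorem 4.** *In the model of Section 3, let $B\ge5760\,d\lceil\ln K\rceil$ and $\rho<\bar\rho$. With $c=10^{-13}$, Algorithm 1 satisfies*
$$
\mathbb P(\hat x\ne x^\star)\le K\exp\left(-\frac{cB}{\sigma^2}\Big(\frac1{\bar\rho}+\frac1{\widetilde H}\Big)\right).
$$

*Proof.* The budget meets the requirements of Lemmas 5–7. If $\bar\rho\le\widetilde H$, combine Lemma 5 with the first bound of Lemma 7. Otherwise $H\le\widetilde H<\bar\rho$, and we combine Lemma 6 with the second bound.

The resulting prefactors, $e^{13\lceil\ln K\rceil}+403$ and $4K^2+804$, are at most $K^{33}$. In both cases,
$$\mathbb P(\hat x\ne x^\star)\le K^{33}\exp\left(-\frac{c_0B}{\sigma^2\min\{\bar\rho,\widetilde H\}}\right).$$
A probability is at most its 33rd root. The theorem follows because $2/\min\{\bar\rho,\widetilde H\}\ge1/\bar\rho+1/\widetilde H$ and $c_0/66\ge c$. ∎

*Proof of Corollary 1.* The condition in (a) is exactly $\rho<\bar\rho$, so (a) follows by substitution. This also proves (b) when $\rho<\bar\rho$. Otherwise (2) gives $12\widetilde H\ge\bar\rho$, and the bound in (b) is at least 1. ∎

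## B Removing the number of arms

The variant omits the halving procedure and begins with a screening round. Apply Lemma 2 to $w_G$ with $n=\lfloor B/3\rfloor$, obtaining a Gram matrix $V$ and an estimate $\hat\theta\in\mathbb R^{2d}$ of $\theta=(\theta^{(1)},\theta^{(2)})$. For positive definite $M$, define
$$E(M)=\{(z_1,z_2)\in\mathbb R^{2d}:\ z_1^\top Mz_1+z_2^\top Mz_2\le n/\bar\rho\}.$$
Let $A$ contain each arm that is the unique best feasible arm on at least a fraction $\frac12\,20^{-d}$ of the volume of $\hat\theta+2E(V)$. Run the final round on SHORTLIST$(A)$. If $A$ is empty, output any arm.

*Proof of Theorem 2.* The regions of different arms are disjoint, so $|A|\le2\cdot20^d\le e^{4d}$.

**Step 1: if $\theta-\hat\theta\in E(V)$, then $x^\star\in A$.** Let $E'=E(V+n\Sigma_{w^\star})$, which is contained in $E(V)$. Then $\theta+E'\subseteq\hat\theta+2E(V)$.

For $z\in E'$, the Cauchy–Schwarz inequality gives $|y^\top z_j|\le\|y\|_{w^\star}/\sqrt{\bar\rho}$ for all $y$. By (4), under the parameter $\theta+z$ the arms in $\mathcal V$ remain infeasible, and those in $\mathcal S$ remain strictly worse than $x^\star$. The arm $x^\star$ remains feasible whenever $\phi(x^\star)^\top z_2\ge0$. By symmetry, this holds on at least half of $E'$.

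Since $\operatorname{tr}(nV^{-1}\Sigma_{w^\star})\le4d$, the AM–GM inequality gives
$$\frac{\operatorname{vol}E'}{\operatorname{vol}(2E(V))}=\frac{4^{-d}}{\det(I+nV^{-1}\Sigma_{w^\star})}\ge20^{-d}.$$
Thus $x^\star\in A$.

**Step 2: concentration.** The vector $\zeta=V^{1/2}(\hat\theta^{(j)}-\theta^{(j)})/\sigma$ satisfies $\mathbb Ee^{y^\top\zeta}\le e^{\|y\|^2/2}$ for all $y$. With an independent standard Gaussian vector $Z$,
$$\mathbb Ee^{\|\zeta\|^2/4}=\mathbb Ee^{Z^\top\zeta/\sqrt2}\le\mathbb Ee^{\|Z\|^2/4}=2^{d/2}.$$
Markov's inequality for $j=1,2$ gives $\mathbb P(\theta-\hat\theta\notin E(V))\le2\cdot2^{d/2}\exp(-n/(8\sigma^2\bar\rho))$.

For $B\ge23040d^2$, Lemma 5 applies with $h\le4d$. Adding its bound and the first bound of Lemma 7 shows that the error is at most $\exp(53d-c_0B/(\sigma^2\bar\rho))$. Taking the 53rd root completes the proof. ∎

## C Lower bounds

### C.1 Proof of Theorem 3(a)

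A related $\Omega(d^2/\varepsilon^2)$ bound for $\varepsilon$-optimal arms is due to Wagenmaker et al. (2022). Here we need instances with bounded $\rho$.

**Construction.** Let $m=\min\{d,\lfloor\ln(K/2)/\ln201\rfloor\}$. Since $\kappa\ge28$, we have $m\ge5$ and $m\ge\kappa/7$. Put $\alpha=1/100$. Extend $e_1,\dots,e_m$ to a maximal $\alpha$-separated subset $\mathcal C$ of the unit sphere of $\mathbb R^m$. A volume comparison gives $|\mathcal C|\le201^m\le K/2$.

The arms are $\mathcal C$, the vectors $e_{m+1},\dots,e_d$, and enough zero vectors to reach $K$. Set $\theta^{(2)}=0$, so all arms are feasible. Set $\theta^{(1)}=(\vartheta,-M,\dots,-M)$, where $M$ is large and
$$\vartheta\sim\mathcal N(0,\varepsilon^2I_m),\qquad\varepsilon^2=513/(\alpha^4\bar\rho).$$
For $x\in\mathcal C$, define the pairwise disjoint sets
$$G_x=\Big\{\vartheta:\ \tfrac12\varepsilon\sqrt m\le\|\vartheta\|\le2\varepsilon\sqrt m,\ \ \big\|\vartheta/\|\vartheta\|-x\big\|\le\alpha/4\Big\}.$$
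For the other arms, let $G_x=\emptyset$.

On $G_x$, the arm $x$ is optimal. Its reward gap to every other arm in $\mathbb R^m$ is at least $\|\vartheta\|\alpha^2/4\ge\varepsilon\sqrt m\,\alpha^2/8$. Use the design that averages the uniform distributions on $\{e_1,\dots,e_m\}$ and $\{e_1,\dots,e_d\}$. Differences of arms in $\mathbb R^m$ have squared design norm at most $8m$. For large $M$, this gives $\rho\le512/(\varepsilon^2\alpha^4)<\bar\rho$.

**Lower bound on success.** The spherical caps of Euclidean radius $\alpha$ around $\mathcal C$ cover the sphere. By a volume comparison, each is covered by $9^m$ caps of radius $\alpha/4$. Hence the caps of radius $\alpha/4$ around $\mathcal C$ have total measure at least $9^{-m}$.

The norm condition is independent of the direction. By the Markov and Chernoff inequalities, it fails with probability at most $1/4+(e^{3/4}/4)^{m/2}\le1/2$. The assumption on the algorithm therefore gives
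$$\mathbb P(\vartheta\in G_{\hat x})\ge\tfrac14\,9^{-m}.\tag{9}$$

**Upper bound on success.** Suppose $B\le m\sigma^2/\varepsilon^2$. Under any adaptive sampling rule, the posterior of $\vartheta$ is Gaussian with precision $\varepsilon^{-2}I+\sigma^{-2}V$, where $\operatorname{tr}V\le B$. By AM–GM, its density is at most $(\pi\varepsilon^2)^{-m/2}$.

Each $G_x$ is covered by $2/\alpha$ balls of radius $\alpha\varepsilon\sqrt m$ centered on the ray through $x$. Each ball has volume at most $(2\pi e)^{m/2}(\alpha\varepsilon)^m$. Consequently,
$$\mathbb P(\vartheta\in G_{\hat x})\le200\big(\alpha\sqrt{2e}\big)^m.$$
Together with (9), this gives $1\le800\cdot0.21^m$, which is false for $m\ge5$. Hence $B>m\sigma^2/\varepsilon^2\ge c'\sigma^2\bar\rho\,\kappa$. ∎

### C.2 Proof of Theorem 3(b) and (c)

We use the standard change of measure (Kaufmann et al., 2016). Let $\mathbb P$ and $\mathbb P'$ be the laws of the interaction under two instances that differ by $u$ in one mean of one arm $x$. Then $\mathrm{KL}(\mathbb P\|\mathbb P')=\mathbb E[N_x]u^2/(2\sigma^2)$, where $N_x$ counts the pulls of $x$. Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\ln(1/\mathbb P'(E))-\ln2$ for every event $E$. Thus
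$$\mathbb P(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P'(E)\ge\tfrac14\exp\big(-\mathbb E[N_x]u^2/\sigma^2\big).\tag{10}$$
In both parts, the arms are $e_1,\dots,e_d$ and $K-d$ zero vectors, with $\mu_1(e_i)=(d+1-i)M$.

**Part (b).** Let $\theta^{(2)}=-ue_1$ with $u=\sqrt{3/\bar\rho}$. The optimal arm is $e_2$. A design with mass at least $1/2$ on $e_1$ shows that $\rho\le2/u^2<\bar\rho$ for large $M$.

Changing $\theta^{(2)}$ to $0$ makes $e_1$ optimal, and then $\rho\to0$ as $M\to\infty$. Applying (10) with $E=\{\hat x=e_2\}$ and $\mathbb E[N_{e_1}]\le B$ proves the claim.

**Part (c).** The construction is in the spirit of Degenne's (2023) bound for the positivity problem. Choose $u\ge T$ with $12d/u^2<\bar\rho$. Put $u_i=uT^{d-1-i}$ for $i<d$, and set
$$M=Tu_1,\qquad\theta^{(2)}=-(u_1,\dots,u_{d-1},0).$$
The optimal arm is $e_d$, and $\rho<\bar\rho$ by (2). Some $i<d$ has $\mathbb E[N_{e_i}]\le B/(d-1)\le2B/d$.

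Change the $i$-th coordinate of $\theta^{(2)}$ from $-u_i$ to $u_i$. The optimal arm becomes $e_i$, with slack $s=u_i\ge T$. Earlier basis arms violate the constraint by at least $Ts$, and all other competitors have reward gap at least $M\ge Ts$. So $\gamma_{(1)}\ge Ts$, and again $\rho<\bar\rho$ by (2). Applying (10) with $E=\{\hat x=e_d\}$ and shift $2s$ gives error at least $\frac14\exp\big(-8Bs^2/(\sigma^2d)\big)$. ∎
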